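# Trajectory optimization with convex feasible sets: Exponential lower bounds and topological entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slack convex feasible set algorithm (SCFS) of Liu and Tomizuka optimizes the motion of a nonlinear system by passing from one convex set of feasible trajectories to the next. This paper studies how many such sets are needed as the horizon $h$ grows, when the slack variables and the sets may be chosen freely. A planar time-invariant problem is constructed with no obstacles, a fixed input box, a free terminal state, the cost $\|\mathbf x\|^2+\|\mathbf u\|^2$, and exactly one KKT point. Started at an explicit feasible trajectory with tight slack variables, every method that keeps the state cost and minimizes over convex feasible sets needs at least $4^h/500$ iterations to halve the optimality gap. SCFS with fixed stagewise Hessian bounds needs $O(4^h)$.

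The growth is then explained by the dynamics. For plants in companion form with bounded additive inputs, a convex trapping region and a free terminal state, the number of convex feasible sets needed to connect two trajectories grows at an exponential rate no larger than the topological entropy of the uncontrolled plant. For scalar plants and smoothly invertible planar plants, the worst-case rate tends to the entropy as the input bound tends to zero.

*Keywords:* Optimal control; Non convex optimization; Motion planning; Iteration complexity; Topological entropy

## 1. Introduction

A motion planner that runs online has time for only a few convex programs, so the number of iterations matters as much as convergence. The convex feasible set algorithm (CFS) [2] minimizes a convex cost over successive convex subsets of the feasible set. Its slack version, SCFS [1], extends the idea to nonlinear dynamics by bounding each input with a slack variable. On the vehicle example in [1], SCFS stops after 11 iterations at horizon $h=40$. No bound in terms of $h$ is given there.

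SCFS builds its convex sets from lower bounds on Hessians, and the relaxation of these bounds is left in [1] as future work. One may therefore hope that larger convex sets, or other slack variables, would give a guarantee that is polynomial in $h$.

Related inner approximation methods appear in [3–5]. Convergence rates for methods of this type are known under constraint qualifications and Łojasiewicz inequalities [6,7], with constants that depend on the instance. Sharp bounds in terms of accuracy are known for the difference-of-convex algorithm [8,9]. These results concern a prescribed convexification and do not describe the dependence on the horizon.

The closest earlier lower bound concerns Nesterov's Chebyshev–Rosenbrock function [10], a non convex quartic in $n$ variables with one stationary point. Jarre [11] showed that piecewise linear descent paths from a certain point need on the order of $1.618^n$ segments or more. Counting segments also gives lower bounds for interior point methods [12]. Our example borrows the angle doubling that underlies Nesterov's function. The relation between entropy and the length of iterated curves is classical [13,14], and our general lower bound uses the horseshoe theorems of Misiurewicz [15] and Katok [16].

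In this paper, two results are proved.

1. On one obstacle-free planar problem with a perfectly conditioned convex cost and a unique KKT point, the best convex feasible set method needs $\Theta(4^h)$ iterations to halve the gap of a given feasible trajectory. SCFS attains this order. The methods compared are those of Definition 5, which keep the state cost and start with tight slack variables.
2. For a class of plants with a convex trapping region, the exponential growth rate of the number of convex feasible sets needed to connect two trajectories is at most the topological entropy. For scalar plants and smoothly invertible planar plants, equality holds in the limit of small input bounds. This result assumes neither descent nor any particular cost.

Section 2 states the problem and Section 3 defines the methods. Section 4 proves the tight bound and Section 5 proves the entropy formula. Section 6 evaluates the bounds at the parameters of [1], and Section 7 concludes.

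## 2. Problem formulation

### 2.1. The notations

The state is $x\in\mathbb R^n$ and the input is $u\in\mathbb R^m$. Their trajectories are $\mathbf x=(x_0,\dots,x_h)$ and $\mathbf u=(u_0,\dots,u_{h-1})$, and $u_q^j$ is entry $j$ of $u_q$. The Euclidean norm is written $|\cdot|$ for a single vector and $\|\cdot\|$ for a trajectory. The maximum norm is $\|\cdot\|_\infty$. The $j$th iterate of a map $f$ is $f^j$.

### 2.2. The benchmark problem and the assumptions

**Problem 1** (*The Benchmark Problem*). Given a start state $a$ and a bound $\bar u>0$, solve

$$\min_{\mathbf x,\mathbf u}\ J_1(\mathbf x)+J_2(\mathbf u)\quad\text{s.t.}\quad x_0=a,\quad x_{q+1}=f(x_q)+Bu_q,\quad \|u_q\|_\infty\le\bar u. \tag{1}$$

**Assumption 2** (*Cost Function*). $J_1(\mathbf x)=w\|\mathbf x-\mathbf x^r\|^2$ for a weight $w>0$ and a reference $\mathbf x^r$, and $J_2(\mathbf u)=\|\mathbf u\|^2$.

**Assumption 3** (*Companion Form*). The map $f$ is continuous and $n=dm$ for an integer $d\ge1$. The first $n-m$ entries of $f(x)$ are the last $n-m$ entries of $x$, and $Bu=(0,u)$.

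For $d=1$ this is a fully actuated first order plant with an arbitrary drift. For $d=2$ and $m=1$ it includes the robot arm model [1, Eq. (6)] with one joint and unit inertia.

Let $\mathcal T$ be the set of feasible state trajectories. The inputs are a function $\mathbf u(\mathbf x)$ of the states, and $\mathcal T$ is homeomorphic to the input box. If $f$ is smooth with bounded first and second derivatives on the state space, then Problem 1 satisfies Assumptions 2–6 of [1], with the first $n-m$ rows of the dynamics counted as linear equalities. The gradients of the active constraints are then linearly independent at every feasible point.

Let $J^*$ be the optimal value. The *gap* of a trajectory is

$$G(\mathbf x)=J_1(\mathbf x)+J_2(\mathbf u(\mathbf x))-J^*.$$

## 3. Convex feasible set methods

### 3.1. The SCFS algorithm

SCFS works with $\mathbf z=(\mathbf x,\mathbf y)$, the cost $J^e(\mathbf z)=J_1(\mathbf x)+\|\mathbf y\|^2$, and the relaxed set

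$$\Gamma^e=\{(\mathbf x,\mathbf y):\mathbf x\in\mathcal T,\ |u_q^j(\mathbf x)|\le y_q^j\le\bar u\ \text{ for all }q,j\}.$$

At the current point $\mathbf z$, it keeps the linear constraints. In the general case [1, Eq. (12)], it replaces each inequality $y_q^j\mp u_q^j(\mathbf x)\ge0$ by the following condition on the next point $\tilde{\mathbf z}$:

$$\tilde y_q^j\mp\big(u_q^j(\mathbf x)+\nabla u_q^j(\mathbf x)(\tilde{\mathbf x}-\mathbf x)\big)\ge\tfrac12(\tilde{\mathbf z}-\mathbf z)^TH^*(\tilde{\mathbf z}-\mathbf z). \tag{2}$$

Here $H^*\succeq0$, and $-H^*$ bounds the Hessian of that inequality from below. The resulting convex set lies in $\Gamma^e$ and contains $\mathbf z$ whenever $\mathbf z\in\Gamma^e$. The next iterate minimizes $J^e$ over it.

We say that SCFS has *stagewise Hessian bound* $\rho\ge2$ if each $H^*$ involves only $(x_q,x_{q+1},y_q^j)$ and satisfies $H^*\preceq\rho I$. If $f$ has bounded second derivatives, this holds with $\rho$ independent of $h$, for example for matrices of the form in [1, Eq. (19)].

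### 3.2. Arbitrary slack variables and convex sets

**Definition 4** (*Feasible Chain*). A feasible chain with $K$ links is a sequence $\mathbf x^{(0)},\dots,\mathbf x^{(K)}$ such that the segment between each two consecutive members lies in $\mathcal T$.

Projections of convex sets are convex. Hence any procedure that moves within convex feasible sets produces a feasible chain, however many slack variables it uses.

**Definition 5** (*Convex Feasible Set Method*). Choose any number $p$ of slack variables, a set $\Gamma^e\subset\mathcal T\times\mathbb R^p$, and a cost $J^e(\mathbf x,\mathbf y)=J_1(\mathbf x)+C(\mathbf x,\mathbf y)$ with $C$ finite and convex. Require that

$$J^e(\mathbf x,\mathbf y)\ge J^*+G(\mathbf x)\quad\text{on }\Gamma^e,$$

with equality at the initial point $\mathbf z^{(0)}\in\Gamma^e$. At iteration $k$, choose any convex set $\mathcal F_k$ with $\mathbf z^{(k)}\in\mathcal F_k\subset\Gamma^e$, and let $\mathbf z^{(k+1)}$ minimize $J^e$ over $\mathcal F_k$.

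These choices may use full knowledge of the problem and its solution. SCFS is such a method when it starts at a feasible trajectory with $y_q^j=|u_q^j|$.

**Lemma 6.** *The iterates of a convex feasible set method form a feasible chain, on whose segments $G\le G(\mathbf x^{(0)})$. Moreover,*

$$w\sum_k\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2\le G(\mathbf x^{(0)}). \tag{3}$$

*If the first $K$ links have total Euclidean length $\ell$, then $K\,G(\mathbf x^{(0)})\ge w\ell^2$.*

**Proof.** Put $\Delta=\mathbf x^{(k)}-\mathbf x^{(k+1)}$ and $\psi(t)=J^e\big(\mathbf z^{(k+1)}+t(\mathbf z^{(k)}-\mathbf z^{(k+1)})\big)$ for $t\in[0,1]$. This segment lies in $\mathcal F_k$, so $\psi$ is minimal at $0$. The function $\psi(t)-wt^2\|\Delta\|^2$ is convex and has a nonnegative right derivative at $0$. Thus $\psi(1)-\psi(0)\ge w\|\Delta\|^2$, and summation gives (3).

By convexity, $J^*+G\le J^e\le J^e(\mathbf z^{(0)})$ on every segment. The last claim follows from (3) and the Cauchy–Schwarz inequality. □

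## 4. A tight bound on the number of iterations

### 4.1. The doubling problem

Identify $\mathbb R^2$ with $\mathbb C$, and write $x\cdot x'$ for the real inner product. Let $f(x)=x^2/|x|^2$ for $|x|\ge1/20$, and fix any smooth extension to the remaining disc. The first and second derivatives of $f$ are bounded.

**Problem 7** (*The Doubling Problem*).

$$\min_{\mathbf x,\mathbf u}\ \|\mathbf x\|^2+\|\mathbf u\|^2\quad\text{s.t.}\quad x_0=1,\quad x_{q+1}=f(x_q)+u_q,\quad\|u_q\|_\infty\le\tfrac23.$$

Since $|u_q|\le2\sqrt2/3<19/20$, induction shows that every feasible state has $|x_q|>1/20$. On that region,

$$|f|=1,\qquad Df^Tf=0,\qquad Df(x)x=0,\qquad\|Df(x)\|=2/|x|. \tag{4}$$

Put $v_q=x_{q+1}-f(x_q)/2$. Then $|x_{q+1}|^2+|u_q|^2=\frac12+2|v_q|^2$. The feedback $u_q=-f(x_q)/2$ is admissible and makes every $v_q$ zero. Therefore

$$G(\mathbf x)=2\sum_{q=0}^{h-1}|v_q|^2. \tag{5}$$

For $0<\alpha\le1/4$, define the initial trajectory $\mathbf x^\alpha$ by

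$$x_0=1,\qquad x_1=\tfrac12e^{i\alpha}\cos\alpha,\qquad x_{q+1}=\tfrac12f(x_q)\quad(q\ge1).$$

It has $|v_0|=\frac12\sin\alpha$ and $v_q=0$ for $q\ge1$. So it is feasible, and $G(\mathbf x^\alpha)=\frac12\sin^2\alpha\le1/32$.

Every feasible trajectory with $G\le1/32$ satisfies

$$|v_q|\le\tfrac18,\qquad\tfrac38\le|x_{q+1}|\le\tfrac58,\qquad|u_q|\le\tfrac58. \tag{6}$$

### 4.2. Theoretical results

**Theorem 8** (*Tight Iteration Bound*). *Consider Problem 7 with $h\ge1$ and $0<\alpha\le1/4$.*

1. *There is exactly one KKT point, and it is the global optimum.*
2. *Every feasible chain from $\mathbf x^\alpha$ to a trajectory with $G\le G(\mathbf x^\alpha)/2$ has at least $\alpha2^h/35$ links.*
3. *Every convex feasible set method started at $\mathbf x^\alpha$ needs at least $4^h/500$ iterations to achieve $G\le G(\mathbf x^\alpha)/2$.*
4. *SCFS with stagewise Hessian bound $\rho$, started at $\mathbf x^\alpha$ with $y_q^j=|u_q^j|$, satisfies*
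$$G(\mathbf x^{(k)})\le\exp\Big(-\frac{k}{6000\,\rho\,4^h}\Big)\,G(\mathbf x^\alpha).$$

The lower bounds come from a winding angle of the last state. The upper bound comes from a gradient inequality and a descent estimate for SCFS. These are established first.

**Lemma 9** (*Winding*). *There is a continuous function $\Theta:\mathcal T\to\mathbb R$ with $x_h=|x_h|e^{i\Theta(\mathbf x)}$, such that $G(\mathbf x)\le G(\mathbf x^\alpha)/2$ implies $\Theta(\mathbf x^\alpha)-\Theta(\mathbf x)\ge\alpha2^h/11$.*

**Proof.** Let $\theta_q$ be the angle from $f(x_q)$ to $x_{q+1}$. Since $|u_q|<1$, it lies in $(-\pi/2,\pi/2)$ and is continuous on $\mathcal T$. The map $f$ doubles arguments, so

$$\Theta=\sum_{q=0}^{h-1}2^{h-1-q}\theta_q$$

is a continuous argument of $x_h$. In particular $\Theta(\mathbf x^\alpha)=2^{h-1}\alpha$.

The distance from $f(x_q)/2$ to the line through $0$ and $x_{q+1}$ is $\frac12|\sin\theta_q|$. Hence $|v_q|\ge\frac12|\sin\theta_q|$. If $G(\mathbf x)\le G(\mathbf x^\alpha)/2$, then (5) gives $\sum\sin^2\theta_q\le\frac12\sin^2\alpha$, and so $|\theta_q|\le\alpha$. Because $t/\sin t$ is increasing on $(0,\pi/2)$, it follows that $\sum\theta_q^2\le\alpha^2/2$.

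By the Cauchy–Schwarz inequality, $|\Theta(\mathbf x)|\le2^{h-1}\alpha\sqrt{2/3}$. Finally, $(1-\sqrt{2/3})/2>1/11$. □

**Lemma 10** (*Gradient Inequality*). *If $\mathbf x\in\mathcal T$ and $G(\mathbf x)\le1/32$, then $G(\mathbf x)\le2\cdot4^h\|\nabla G(\mathbf x)\|^2$, where the gradient is taken in $x_1,\dots,x_h$.*

**Proof.** With $v_h=0$, the block of $\nabla G$ that belongs to $x_q$ is $4g_q$, where

$$g_q=v_{q-1}-\tfrac12Df(x_q)^Tv_q. \tag{7}$$

Put $\gamma=\|\nabla G\|/4$. By (5), it suffices to show $(\sum|v_q|^2)^{1/2}\le4\cdot2^h\gamma$. The left side is at most $1/8$, so we may assume $\gamma\le2^{-h}/8$.

By (4) and (7), $v_{q-1}\cdot x_q=g_q\cdot x_q$. Expanding $|x_q-v_{q-1}|^2=1/4$ and using (6) gives

$$4|x_q|^2\ge1-\epsilon_q,\qquad\epsilon_q=5|g_q|+4|v_{q-1}|^2.$$

Here $\sum\epsilon_q\le5\sqrt h\,\gamma+1/16\le3/8$. Thus the product of $4|x_q|^2$ over any subset of $\{1,\dots,h\}$ is at least $5/8$. So the product of $1/|x_q|$ over any $j$ of these indices is at most $2^{j+1}$.

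From (4) and (7), $|v_{q-1}|\le|g_q|+|v_q|/|x_q|$. Iterating this inequality gives

$$|v_{q-1}|\le\gamma\sum_{j=0}^{h-q}2^{j+1}\le\gamma\,2^{h-q+2}.$$

The sum over $q=1,\dots,h$ is at most $4\cdot2^h\gamma$. □

**Proposition 11** (*Descent of SCFS*). *Let $\mathbf z=(\mathbf x,\mathbf y)\in\Gamma^e$ satisfy $J^e(\mathbf z)-J^*\le1/32$, and put $E=\|\mathbf y\|^2-\|\mathbf u(\mathbf x)\|^2\ge0$. With stagewise Hessian bound $\rho$, the next SCFS iterate $\mathbf z^+$ satisfies*

$$J^e(\mathbf z)-J^e(\mathbf z^+)\ge\frac E\rho+\frac{\|\nabla G(\mathbf x)\|^2}{3000\rho}. \tag{8}$$

**Proof.** We exhibit a point of the convex feasible set that achieves this descent. Since $J^e(\mathbf z)-J^*=G(\mathbf x)+E$, the bounds (6) hold. Also $(y_q^j)^2\le25/64+1/32$, so $y_q^j\le0.65$.

Let $\tau=1/(1500\rho)$ and $\tilde{\mathbf x}=\mathbf x+\mathbf s$, where $s_0=0$ and $(s_1,\dots,s_h)=-\tau\nabla G$. By (6) and (7), every block of $\nabla G$ has norm at most $2$. Thus

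$$e_q:=(|s_q|^2+|s_{q+1}|^2)^{1/2}\le1/(500\rho).$$

Fix $q,j$ and omit these indices. Put $b=\nabla u(\mathbf x)\mathbf s$, $\sigma=y-|u|\in[0,1]$, and $t=1/\rho\le1/2$. By (4) and (6), $|b|\le6e$. Choose

$$\tilde y=|u+b|+(1-t)\sigma+50\rho e^2.$$

Then $\tilde y\le y+7e<2/3$ and $|\tilde y-y|\le t\sigma+7e$. Consequently,

$$\tfrac\rho2\big(e^2+(\tilde y-y)^2\big)\le t\sigma^2+50\rho e^2\le\tilde y-|u+b|.$$

So $\tilde{\mathbf z}$ satisfies (2) for both signs, as well as the linear constraints.

To estimate its cost, use $2|b|\sigma\le t\sigma^2+b^2/t$ and $2|u|\sigma+\sigma^2=y^2-u^2$:

$$\begin{aligned}\tilde y^2&\le\big(|u+b|+(1-t)\sigma\big)^2+100\rho e^2\\&\le u^2+2ub+(1-t)(y^2-u^2)+(36+136\rho)e^2.\end{aligned}$$

Sum over $q,j$, use $\sum_{q,j}e_q^2\le4\|\mathbf s\|^2$, and add $\|\mathbf x+\mathbf s\|^2$. This yields

$$J^e(\tilde{\mathbf z})\le J^e(\mathbf z)-tE-\tau\|\nabla G\|^2+700\rho\tau^2\|\nabla G\|^2.$$

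Now (8) follows from $700\rho\tau<1/2$ and $J^e(\mathbf z^+)\le J^e(\tilde{\mathbf z})$. □

**Proof of Theorem 8.** *Part 1.* Let $p_q$ be the multiplier of $f(x_q)+u_q-x_{q+1}=0$, and set $p_h=0$. With $N$ the normal cone of the input box, the KKT conditions give

$$p_q=2x_{q+1}+Df(x_{q+1})^Tp_{q+1},\qquad-(2u_q+p_q)\in N(u_q).$$

Suppose $Df(x_{q+1})^Tp_{q+1}=0$, which is true for $q=h-1$. Then $-(4u_q+2f(x_q))\in N(u_q)$. So $u_q$ is the projection of $-f(x_q)/2$ onto the box, which is $-f(x_q)/2$ itself. Hence $p_q=f(x_q)$, and $Df(x_q)^Tp_q=0$ by (4). Backward induction gives $v_q=0$ for all $q$. This determines the trajectory, and the same multipliers show that it is a KKT point.

*Part 2.* Along one link, $x_h$ moves on a segment that misses the origin. So $\Theta$ changes by less than $\pi$. Apply Lemma 9 and $11\pi<35$.

*Part 3.* By Lemma 6 and (6), $|x_h|\ge3/8$ along the whole chain. By Lemma 9, a chain that halves the gap therefore has length

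$$\ell\ge\tfrac{3}{88}\,\alpha2^h. \tag{9}$$

Since $G(\mathbf x^\alpha)\le\alpha^2/2$, Lemma 6 gives $K\ge2(3/88)^24^h>4^h/500$.

*Part 4.* The relaxed cost does not increase, so Lemma 10 and Proposition 11 apply at every iterate. Together they show that each iteration removes at least the fraction $1/(6000\rho4^h)$ of $J^e-J^*=G+E$. Initially $E=0$, and $G\le J^e-J^*$ throughout. □

The bound in Part 3 does not depend on $\alpha$. It therefore holds for warm starts arbitrarily close to the optimum.

## 5. The growth rate for general plants

### 5.1. The link diameter and the entropy

Angle doubling has topological entropy $\log2$, which is also the growth rate in Part 2 of Theorem 8. This section extends that relation to other plants.

**Assumption 12** (*Trapping Region*). There is a compact convex set $X$ with $f(X)\subset\operatorname{int}X$. The bound $\bar u$ is small enough that $f(x)+Bu\in\operatorname{int}X$ whenever $x\in X$ and $\|u\|_\infty\le\bar u$.

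All distances and lengths in this section use the maximum norm. The *link diameter* $L_h(\bar u)$ is the least $K$ such that, for every $a\in X$, any two members of $\mathcal T$ are joined by a feasible chain with at most $K$ links. A *free orbit* is a trajectory with zero input.

Let $S(l,\delta)$ be the largest number of points of $X$ whose free orbits $(x,f(x),\dots,f^{l-1}(x))$ are pairwise at least $\delta$ apart. The topological entropy of $f$ on $X$ is

$$\operatorname{ent}(f)=\sup_{\delta>0}\ \limsup_{l\to\infty}\frac1l\log S(l,\delta).$$

The value is unchanged if $\limsup$ is replaced by $\liminf$ [18, Section 3.1].

Two published theorems will be used.

* **Misiurewicz** ([15]; [17, Chapter VIII]). Let $f$ be a continuous self-map of a compact interval, and let $0<\lambda<\operatorname{ent}(f)$. There are integers $k\ge1$ and $M>e^{\lambda k}$, and pairwise disjoint closed intervals $I_1,\dots,I_M$, such that the interior of each $f^k(I_j)$ contains all these intervals.
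* **Katok** ([16]; [18, Theorem S.5.9]). Let a $C^2$ diffeomorphism of a compact surface have an ergodic invariant probability measure with entropy greater than $\lambda>0$. Every neighborhood of its support contains a compact invariant hyperbolic set, with one-dimensional stable and unstable directions, whose topological entropy exceeds $\lambda$.

### 5.2. Theoretical results

**Theorem 13** (*Entropy Formula*). *Under Assumptions 3 and 12, in every dimension,*

$$\limsup_{h\to\infty}\frac1h\log L_h(\bar u)\le\operatorname{ent}(f). \tag{10}$$

*Suppose also that $n=1$, or that $n=2$ and $f$ is a smooth embedding of a neighborhood of $X$. Then*

$$\lim_{\bar u\to0}\liminf_{h\to\infty}\frac1h\log L_h(\bar u)=\lim_{\bar u\to0}\limsup_{h\to\infty}\frac1h\log L_h(\bar u)=\operatorname{ent}(f). \tag{11}$$

For the upper bound, the inputs are switched off one at a time. For the lower bound, we find two trajectories that cannot be joined by a short path, however the inputs vary along the path.

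**Lemma 14.** *Choose $\delta>0$ such that points of $X$ within distance $2\delta$ have images under $f$ within distance $\bar u$. Then $L_h(\bar u)\le2hS(h,\delta)$.*

**Proof.** We join any $\mathbf x\in\mathcal T$ to the free orbit of $a$ in stages $q=h-1,\dots,0$. At the beginning of stage $q$, all inputs after $u_q$ are zero. Let $\Sigma$ be the segment from $x_{q+1}$ to $f(x_q)$. For $c\in\Sigma$, the trajectory

$$\mathbf x[c]=(x_0,\dots,x_q,c,f(c),\dots,f^{h-q-1}(c))$$

is feasible.

Measure the distance between two points of $X$ by the distance between their free orbits of length $h$. The open balls of radius $\delta$ around a maximal separated set cover $X$, and there are at most $S(h,\delta)$ of them. Since $\Sigma$ is connected, one can pass between its ends in at most $S(h,\delta)$ jumps, each between two points $c,c'\in\Sigma$ of a common ball.

We check that the segment from $\mathbf x[c]$ to $\mathbf x[c']$ is feasible. Its inputs before time $q$ are unchanged, and its input at time $q$ lies between $0$ and $u_q$. At a later time, let $x,x'$ be the states of the two trajectories. They are within $2\delta$ of each other. The value of $Bu$ required for the convex combination with parameter $t$ is

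$$(1-t)f(x)+tf(x')-f\big((1-t)x+tx'\big).$$

Its first $n-m$ entries vanish by Assumption 3, and its norm is at most $\bar u$ by the choice of $\delta$.

Thus each stage uses at most $S(h,\delta)$ links. Joining two trajectories through the free orbit proves the claim. □

**Proposition 15** (*Long Paths*). *In either case of (11), let $0<\lambda<\operatorname{ent}(f)$. There is $\bar u_0>0$ with the following property. For each $\bar u\in(0,\bar u_0]$ and all sufficiently large $h$, there are $a\in X$ and $\mathbf x^-,\mathbf x^+\in\mathcal T$ such that every continuous path from $\mathbf x^-$ to $\mathbf x^+$ in $\mathcal T$ has length at least $e^{\lambda h}$.*

**Proof.** Fix $\lambda'\in(\lambda,\operatorname{ent}(f))$. It suffices to find on every such path at least $c_0e^{\lambda'h}$ trajectories that are pairwise at least $\delta$ apart, with $c_0,\delta>0$ independent of $h$.

*Case 1: $n=1$.* Take $k$, $M>e^{\lambda'k}$ and $I_1,\dots,I_M$ from Misiurewicz's theorem. Let $I$ be the convex hull of these intervals and $\delta$ their least mutual distance. Each $I_j$ contains a point that $f^k$ sends strictly to the left of $I$, and one that it sends strictly to the right. Choose $\bar u_0$ so that this remains true under any $k$ inputs bounded by $\bar u_0$.

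Consider a continuous family $\mathbf x(t)$ of trajectories with such inputs. Suppose $x_q(t)$ covers $I$ as $t$ ranges over a closed interval. For each $j$, there is a closed subinterval whose image under $x_q(\cdot)$ is exactly $I_j$. On that subinterval, $x_{q+k}(t)$ covers $I$. By induction, every sequence of visits to $I_1,\dots,I_M$ at the times $q,q+k,q+2k,\dots$ within the horizon is realized on some subinterval.

First apply this to the free orbits that start in $I$. For each $\nu\ge1$, it gives $M^\nu$ disjoint subintervals of $I$, each of which $f^{k\nu}$ maps over $I$. Fix $\nu$ so large that $f$ varies by at most $\bar u$ on the shortest one. Choose $a$ in this subinterval, together with points $a^-,a^+$ of it that $f^{k\nu}$ sends to the two ends of $I$. Let $\mathbf x^\pm$ start at $a$, have $x_1=f(a^\pm)$, and use zero input afterwards. Both are feasible.

On every path from $\mathbf x^-$ to $\mathbf x^+$, the state at time $k\nu$ covers $I$. The path therefore realizes at least $M^{\lfloor h/k\rfloor-\nu}$ sequences of visits. Trajectories with different sequences are at least $\delta$ apart.

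*Case 2: $n=2$.* Choose a smooth closed disc in $X$ whose interior contains $f(X)$. The restriction of $f$ to this disc extends to a diffeomorphism of the sphere. By the variational principle, $f$ has an ergodic measure supported in $f(X)$ with entropy above $\lambda'$. Katok's theorem then gives a hyperbolic set $\Lambda$ in the interior of the disc with entropy above $\lambda'$. Fix $\delta>0$ such that, for all large $l$, at least $e^{\lambda'l}$ points of $\Lambda$ have free orbits of length $l$ that are pairwise at least $3\delta$ apart.

*Step 1: Local boxes.* An adapted metric gives unstable and stable unit vectors $e^u(p),e^s(p)$ for $p\in\Lambda$, continuous up to sign. For some $\kappa>0$, the derivative of $f$ is diagonal in these frames, with entries of modulus at least $1+3\kappa$ and at most $1-3\kappa$, respectively.

Give the point $p+\xi e^u(p)+\eta e^s(p)$ the coordinates $(\xi,\eta)$ at $p$. Let $R_p$ be the box $|\xi|,|\eta|\le r$. Choose $r$ so small that $R_p$ lies in $X$ and within $\delta$ of $p$. Require also that, on $R_p$, each coordinate of the image at $f(p)$ differs from its linearization by at most $\kappa\max(|\xi|,|\eta|)$. An arc *crosses* $R_p$ if it lies in $R_p$ and joins the sides $\xi=-r$ and $\xi=r$. Two facts follow.

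(a) There are $\beta,\bar u_0>0$ with the following property. Suppose $x(t)$ crosses $R_p$, the input $u(t)$ is continuous and bounded by $\bar u_0$, and $p'\in\Lambda$ is within $\beta$ of $f(p)$. Then a subarc of $f(x(t))+Bu(t)$ crosses $R_{p'}$.

Indeed, match the signs of the frames at $f(p)$ and $p'$. For small $\beta$ and $\bar u_0$, the input and the change of base point together alter each coordinate by at most $\kappa r$, uniformly in $p$. The image arc then has $|\eta|\le(1-\kappa)r$. At its two ends, $\xi$ has opposite signs and modulus at least $(1+\kappa)r$.

(b) The free orbit of $p+\xi e^u(p)$ has coordinates with $|\eta_j|\le|\xi_j|$ and $|\xi_j|\ge(1+\kappa)^j|\xi|$, as long as it stays in the boxes $R_{f^j(p)}$. This follows by induction from the linearization estimate.

*Step 2: The two trajectories.* Decrease $\bar u_0$ so that every state reachable in $d$ steps from any $p\in\Lambda$ lies in $R_{f^d(p)}$. Fix $\bar u\le\bar u_0$. By Assumption 3, the first $d$ inputs set the $d$ blocks of $x_d$ one after another. Hence there is $r_1\in(0,r)$, independent of $p$, such that both points $f^d(p)\pm r_1e^u(f^d(p))$ are reachable from $p$ in $d$ steps. Choose $j_0$ with $(1+\kappa)^{j_0}r_1>r$. Put $q_0=d+j_0+1$ and $l=h-q_0+1$.

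Cover $\Lambda$ by $N_0$ balls of radius $\beta$ with centers in $\Lambda$. One of them, with center $c$, contains a set $W$ of at least $e^{\lambda'l}/N_0$ of the separated points. Let $a\in\Lambda$ satisfy $f^{q_0}(a)=c$, and write $p_q=f^q(a)$. Let $\mathbf x^\pm$ steer from $a$ to $p_d\pm r_1e^u(p_d)$ in $d$ steps and use zero input afterwards.

*Step 3: Counting.* Take a path from $\mathbf x^-$ to $\mathbf x^+$ and discard the states before time $d$. Prolong the path at its two ends by the free orbits that start at time $d$ from $p_d+\xi e^u(p_d)$, with $r_1\le|\xi|\le r$. At time $d$, the prolonged path crosses $R_{p_d}$.

For each $c'\in W$, apply (a) successively along the base points

$$p_d,\dots,p_{q_0-1},\ c',f(c'),\dots,f^{l-1}(c').$$

The resulting parameter intervals are nested, so some member of the prolonged path stays in all the corresponding boxes. By (b) and the choice of $j_0$, it is not one of the added free orbits. Members obtained from different points of $W$ are at least $3\delta-2\delta=\delta$ apart. The original path therefore contains at least $e^{\lambda'l}/N_0$ such trajectories. □

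**Proof of Theorem 13.** Lemma 14 gives (10), because its $\delta$ does not depend on $h$. If the entropy is zero, then (11) follows from $L_h\ge1$. Otherwise, note that every link has length at most $\operatorname{diam}X$. Proposition 15 gives $L_h(\bar u)\ge e^{\lambda h}/\operatorname{diam}X$ for small $\bar u$ and large $h$. Letting $\lambda$ increase to $\operatorname{ent}(f)$ proves (11). □

**Corollary 16.** *In either case of (11), let $f$ be smooth, let $0<\lambda<\operatorname{ent}(f)$, and fix a sufficiently small $\bar u$. There is $\epsilon>0$ such that, for all large $h$, some start state $a$ and initial trajectory $\mathbf x^{(0)}\in\mathcal T$ have the following property.*

*Let $\mathbf x^r$ be the free orbit of $a$, which is then the global optimum of Problem 1. To come within $\epsilon$ of $\mathbf x^r$ from $\mathbf x^{(0)}$, every feasible chain needs at least $e^{\lambda h}$ links, and every convex feasible set method needs at least $\frac w{1+w}e^{2\lambda h}$ iterations. If $w$ is small enough, depending on $h$, the optimum is the only KKT point.*

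**Proof.** Apply Proposition 15 with some $\lambda'\in(\lambda,\operatorname{ent}(f))$. By uniform continuity of $f$, there is $\epsilon>0$, independent of $h$, such that every feasible trajectory within $\epsilon$ of $\mathbf x^r$ is joined to it by a feasible segment. Hence, from one of $\mathbf x^\pm$, every path to this neighborhood has length at least $\frac12e^{\lambda'h}-\epsilon$. Take that trajectory as $\mathbf x^{(0)}$.

Dividing by $\operatorname{diam}X$ gives the bound on links. The bound on iterations follows from Lemma 6, since Euclidean lengths are no smaller and $G(\mathbf x^{(0)})=O((1+w)h)$. Finally, for small $w$ the cost is a strictly convex function of $\mathbf u$ on the input box, so the KKT point is unique. □

### 5.3. Sharpness and limitations

Part 2 of Theorem 8 has the right order for fixed $\alpha$. In Problem 7, the derivative of $f^j$ along the segments $\Sigma$ of Lemma 14 is $O(2^j)$. Stage $q$ can therefore be completed with $O(2^{h-q})$ equal jumps, and any two feasible trajectories are joined by $O(2^h)$ links.

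Formula (11) does not extend to all planar plants. Two decoupled copies of a scalar plant have twice the entropy of one copy, but the same link diameter.

The lower bounds are worst-case statements about methods that move through convex sets of feasible state trajectories. They do not cover methods that keep using infeasible iterates or that simulate the nonlinear dynamics between steps. Problem 7 itself is solved by one simulation of the feedback $u=-f(x)/2$. No lower bound is claimed for the particular vehicle model of [1].

## 6. Numerical illustration

The following figures are evaluations of the bounds, not simulations. The main experiment in [1] uses $h=40$ and stops when $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|<10^{-3}$. On Problem 7 with this horizon, Theorem 8 requires more than $2\times10^{21}$ iterations to halve the gap.

The stopping test hides this slow progress. Take $\alpha=1/4$, so that the initial gap is at most $1/32$. By (3), the test is met within $31{,}251$ iterations for every $h$. All steps except the last have length at least $10^{-3}$, so (3) also bounds the distance traveled by $10^3/32+10^{-3}<31.3$.

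By (9), halving the gap requires a distance of at least $3\cdot2^h/352$, which exceeds $34$ when $h\ge12$. For all such horizons, every convex feasible set method with this test stops with more than half of the initial gap remaining.

## 7. Conclusion

This paper bounded what can be gained by changing the slack variables and the convex sets in SCFS. On an obstacle-free problem with a unique KKT point, every method in Definition 5 needs on the order of $4^h$ iterations from the given initial trajectories, and SCFS is optimal up to a constant factor. Under the assumptions of [1], no such method can therefore guarantee to halve the gap in a number of iterations polynomial in the horizon.

For scalar and smoothly invertible planar plants with a convex trapping region, the growth rate of the number of convex feasible sets tends to the topological entropy as the input bound vanishes. The exact rate at a fixed input bound, and the right invariant in higher dimensions, are not determined here.
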